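# Population Size versus Time in the Evolvability of Sparse Linear Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Angelino and Kanade (2013) gave attribute-efficient mechanisms for evolving sparse linear functions of $n$ attributes in Valiant's model of evolution. These mechanisms need few generations, but they examine about $n$ mutants in each one.

We ask how long evolution takes when only $m\le n$ mutants are available per generation. For fixed sparsity and accuracy, and representations that are linear functions of at most $K$ variables, the answer is
$$\sqrt{n/m}\;+\;n/(mK)$$
generations, up to logarithmic factors, once $K$ is at least polylogarithmic. The upper bound holds under every bounded distribution. The lower bound holds under smooth distributions and for a target that is a single variable, even if selection uses exact fitness and the mutator has unlimited time and memory. Thus, with wide representations, $m$ times as many offspring make evolution $\sqrt m$ times faster, and no mechanism does better.

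## 1 Introduction

Valiant's model of evolvability [21] treats evolution as learning under severe restrictions. An organism computes a function of its environment and produces mutated offspring. One of them survives, chosen according to how well it approximates an ideal function on average. The model allows polynomially many offspring and generations. At that resolution, Feldman [8] characterized the evolvable boolean classes, and P. Valiant [22] showed that linear functions are evolvable.

Angelino and Kanade [1] took a closer look at the resources involved. Motivated by transcription networks, they studied linear targets that depend on only $k$ of the $n$ attributes. Their goal was to keep the representation size, the number of generations and the sample size nearly independent of $n$. One resource is left out of this account: their number of offspring per generation is linear in $n$. We ask whether this is necessary, and what a smaller population costs in time.

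### 1.1 Pooled Mutations

Think of a gene that must discover which of $n$ transcription factors should regulate it. If each mutant tries one factor, about $n$ mutants must be born. A mutant could instead respond weakly to a pool of $b$ factors, and so test all of them at once. When the factors are independent, very large pools work, and two offspring per generation suffice for polylogarithmically fast evolution (Remark 1).

The smooth distributions of [1] allow strong correlations. Irrelevant factors may then be slightly useful, and in a large pool their combined effect hides the relevant factor. The question is how much of the advantage of pooling remains.

### 1.2 Our Contributions

First, we give a mechanism that uses pools of size $b$ and takes about $b+n/(mb)$ generations (Theorem 1). If irrelevant attributes are useful enough to spoil a pool, then adding one random attribute lowers the loss by about $1/b$. This can happen only about $b$ times. The rest of the time, pooling works. The best choice is $b=\sqrt{n/m}$.

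Second, and mainly, we show that this is optimal for every $m$. Evolution in $g$ generations requires
$$mg^2\ \ge\ n/\mathrm{polylog}(n),$$
whatever linear representations are used (Theorem 2). Counting fitness evaluations cannot prove this, because about $\sqrt n$ evaluations suffice when $m=2$. Counting the bits that selection passes on cannot prove it either, because polylogarithmically many suffice when $m=n$. We show that the *product* of these two quantities must be nearly $n$.

Adding an elementary bound for narrow representations gives the full tradeoff among offspring, generations and representation size (Corollary 1). In particular, the linear population of [1] cannot be substantially reduced without making the number of generations grow with $n$.

#### Related Work

The closest work is [1]. We know of no earlier tradeoff between offspring and generations for its concept class. Kanade [12] showed that recombination can reduce the number of generations; our model is asexual. We use Feldman's idea [8] of reading a correlation from the survival of a small perturbation. The other ingredients of our mechanism are also standard: randomly signed pools [6], random coordinate descent [15], and greedy approximation with rescaling [11].

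Lower bounds for evolutionary heuristics with many offspring have been proved by counting selection outcomes [9] and by restricting the mutation operators [3]. Brandenberger, Doron-Arad and Mossel [4] prove a tradeoff between the number of retained candidates and the number of queries for parity learning. In derivative-free optimization, the bounds of [10, 13, 18] count total queries for general convex functions. Wang et al. [23] obtain logarithmic dependence on the dimension by assuming sparse gradients, which fails here because of correlations.

Our lower bound is related to those for adaptive sparse recovery [2, 16]. There the noise is independent of the signal. Here the noise comes from the covariance matrix, which the algorithm can measure and cancel. Wishart matrices were used as hard instances by Braverman et al. [5]. Our proof treats one outcome at a time, as in the corruption method of communication complexity [17], and one step is a form of matching pursuit [14]. The rate $\sqrt{n/m}$ is also that of parallel quantum search [24], though we know of no formal connection.

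#### Organization

Section 2 describes the model. Section 3 presents the mechanism and the lower bounds, and Section 4 lists open questions. Proofs of the lemmas and claims are in Appendix A.

## 2 Model and Preliminaries

### 2.1 Valiant's Evolvability Framework

We follow the formulation in [1]. Let $D$ be a distribution on $\mathbb R^n$ with $\Sigma=\mathbb E_D[xx^\top]$. We identify $w\in\mathbb R^n$ with the function $x\mapsto w\cdot x$. Write $\|w\|^2=w^\top\Sigma w$, and write $|w|$ and $|w|_1$ for the Euclidean and $\ell_1$ norms. For an ideal function $f$, the loss of $w$ is $L(w)=\|f-w\|^2$.

#### Representations

A representation is a string that determines a linear function. It may also carry information that does not affect the function. An algorithm has *width* $K$ if all its representations, including offspring that do not survive, have at most $K$ nonzero weights. As in [1], we ignore finite precision.

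#### Evolutionary Algorithms

In each generation, a randomized mutator maps the current representation $w$ to a list of at most $m$ offspring. Selection uses loss estimates $\hat L$ and a tolerance $t>0$, which may depend on the current representation.

1. **BN-Sel.** An offspring $w'$ is beneficial if $\hat L(w')\le \hat L(w)-t$, and neutral if $|\hat L(w')-\hat L(w)|<t$. A uniformly random beneficial offspring survives. If there is none, a uniformly random neutral one survives. If there is neither, evolution halts.
2. **Opt-Sel.** If the least estimate among the offspring exceeds $\hat L(w)+t$, evolution halts. Otherwise the survivor is uniform among the offspring within $t$ of the least estimate.

An algorithm evolves a class in $g$ generations if, for every admissible $f$ and $D$, it reaches loss at most $\epsilon$ within $g$ generations with probability at least $1-\epsilon$. We allow initialization. In upper bounds, the mutator must be efficient and the tolerances must lie between inverse polynomials.

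In [1], the estimates are averages over one fresh sample of size $s$ per generation. Call an algorithm *robust* if, for some inverse polynomial $\tau$, it succeeds whenever all estimates are within $\tau$ of the true losses. Both algorithms of [1] are analyzed in this way, and so is ours. A robust algorithm must succeed under *exact selection*, where $\hat L=L$.

### 2.2 Sparse Linear Functions

The class $\mathsf{Lin}^k_{0,u}$ consists of the linear functions with at most $k$ nonzero weights, each of magnitude at most $u$. The unit vector $e^i$ represents $x_i$.

#### Distribution Classes

Call $D$ *$G$-bounded* if $\mathbb E[x_i^2]\le1$ for all $i$ and $|x|\le G$ on its support. Following [1], it is *$\Delta$-smooth $G$-nice* if it also has mean zero and is the convolution of some distribution with the uniform distribution on $[-\sqrt3\Delta,\sqrt3\Delta]^n$. This forces $G\ge\Delta\sqrt n$. In our mechanism, $G$ affects only the sample size.

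**Lemma 1.** *Let $\Delta\le1/2$. Every $\Sigma\succeq I/4$ with diagonal entries at most $1$ is the covariance of a $\Delta$-smooth $2\sqrt n$-nice distribution.*

For matrices, write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, with Frobenius norm $\|\cdot\|_F$ and operator norm $\|\cdot\|_{op}$.

**Lemma 2.** *Let $W=\frac1N\sum_{l=1}^Ny_ly_l^\top$, where $N\ge16$ and the $y_l$ are independent standard Gaussian vectors.*

*(a) If $\|B\|_F\le N/4$, then $\mathbb E\,e^{\langle B,W-I\rangle}\le e^{2\|B\|_F^2/N}$. For every $B$ and $0<z\le N/16$,*
$$\Pr\big[\,|\langle B,W-I\rangle|>3\|B\|_F\sqrt{z/N}\,\big]\le2e^{-z}.$$

*(b) The orthogonal projection of $W$ onto a subspace of symmetric matrices of dimension $T\le N/8$ has density at most $N^{T/2}$.*

## 3 Evolving Sparse Linear Functions with Few Offspring

### 3.1 A Mechanism Using Pooled Mutations

Fix $2\le m\le n$, a pool size $1\le b\le n$, and $\epsilon<1$. Put $\rho=\max\{1,ku\}$, so that $\|f\|\le|f|_1\le\rho$. Define
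$$\gamma=\frac{\epsilon}{2\rho},\qquad \Lambda=\lceil3\ln n\rceil+8,\qquad \delta=\frac{\gamma}{40\Lambda^2},\qquad \zeta=\frac{\delta}{8\sqrt b}.$$

The representation holds a *core* function $w$, initially $0$, and the state of a program. Let $c=\Sigma(f-w)$. Thus $c_i$ is the correlation of $x_i$ with the residual. The program learns about $c$ through selection.

**Claim 1.** *Suppose that $L(w)\le\rho^2$, and consider directions $v$ with $\|v\|\le n$. Under either selection rule, the following operations can be performed robustly with at most $m$ offspring per generation.*

- ***Contest.*** *Given $v_1,\dots,v_{m-1}$, return one of them or $0$. If some $c\cdot v_j\ge\gamma$, the returned $v$ has $c\cdot v>\gamma/5$. This takes two generations.*
- ***Estimate.*** *Given $v$, return $c\cdot v$ to within $\zeta$. This takes $O(\log^2(n\rho/\epsilon))$ generations. The failure probability can be made any fixed inverse polynomial in $n\rho/\epsilon$.*
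- ***Move.*** *Replace $w$ by a given function of smaller loss. This takes one generation.*

The program runs in rounds. In each round it picks a direction $v$ in one of three ways, each with probability $1/3$.

1. *Scaling.* Let $v=-w/(2\rho)$.
2. *Adjusting.* Choose $v$ uniformly from $\{\pm e^1,\dots,\pm e^n\}$.
3. *Screening.* Draw $m-1$ pools. Each is a sequence of $b$ independent uniform elements of $\{\pm e^1,\dots,\pm e^n\}$. Hold a contest among their sums, and let $v=0$ if it returns $0$. Otherwise let $z_1,\dots,z_b$ be the winning pool, and put $S_j=c\cdot(z_1+\dots+z_j)$. Choose a level $h$ uniformly in $(0,\gamma/5)$. Bisect the index interval $[0,b]$, keeping the upper half exactly when the estimate of $S_j$ at the midpoint is below $h$. When the interval is $[j-1,j]$, let $v=z_j$.

The program then obtains an estimate $a$ of $c\cdot v$. If $a\ge3\zeta$, it moves to $w+av$.

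For the analysis, assume for now that no estimate fails. While $L(w)\le\rho^2$ we have $\|w\|\le2\rho$, so $\|v\|\le1$. A move therefore lowers the loss by at least
$$2a(c\cdot v)-a^2\ \ge\ (c\cdot v)^2-\zeta^2\ \ge\ 3\zeta^2. \tag{1}$$
In particular, $L(w)\le\rho^2$ holds throughout. If no move is made, then $c\cdot v<4\zeta$. Since $16\zeta^2=\delta^2/(4b)$, the *gain* of any round, meaning its decrease in loss, is nonnegative and at least
$$\max\{c\cdot v,0\}^2-\delta^2/(4b). \tag{2}$$

**Claim 2.** *If $c\cdot w\le-\epsilon/2$, scaling gains at least $\delta^2/2$. If $|c|^2\ge\delta^2n/b$, adjusting gains at least $\delta^2/(4b)$ in expectation.*

**Claim 3.** *If $|c|^2<\delta^2n/b$ and some $|c_i|\ge\gamma$, then screening finds $v$ with $c\cdot v>\delta$ with probability at least $\min\{1,mb/n\}/128$.*

**Theorem 1.** *There is $P=\mathrm{poly}(\rho,1/\epsilon,\log n)$ such that the following holds for all $2\le m\le n$ and $1\le b\le n$. Under either selection rule and every $G$-bounded distribution, $\mathsf{Lin}^k_{0,u}$ is robustly evolvable with $m$ offspring per generation, width $Pb$, and*
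$$P\cdot\Big(b+\frac n{mb}\Big)$$
*generations. A sample size polynomial in $n,G,\rho,1/\epsilon$ suffices.*

*Proof.* We have $L(w)=c\cdot f-c\cdot w$. So if $L(w)>\epsilon$, then either $c\cdot w\le-\epsilon/2$ or $\max_i|c_i|\ge\epsilon/(2|f|_1)\ge\gamma$. By (2) and Claims 2 and 3, the expected gain of the round is at least
$$\phi=\frac{\delta^2}{768}\min\Big\{\frac1b,\frac{mb}n\Big\}.$$
The total gain is at most $\rho^2$. Hence the expected number of rounds until $L(w)\le\epsilon$ is at most $\rho^2/\phi$. By Markov's inequality, $\lceil2\rho^2/(\phi\epsilon)\rceil$ rounds suffice except with probability $\epsilon/2$. A round makes $O(\log n)$ estimates, and we can arrange that none fails in any round except with probability $\epsilon/2$. This gives the bound on generations.

By (1), there are at most $\rho^2/(3\zeta^2)=O(b\rho^2/\delta^2)$ moves, each with $a\le2\rho$. The program can enforce both limits on every run. A move adds at most one variable to the core, and an offspring has at most $b$ variables outside the core. This bounds the width.

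Finally, scaling never increases $|w|_1$, and other moves increase it by at most $2\rho$. All weights are therefore polynomially bounded, and Hoeffding's inequality gives the sample size. ∎

**Remark 1.** If $\Sigma\preceq I$, then $|c|^2\le L(w)\le\rho^2$. With $b$ just below $\delta^2n/\rho^2$, the adjusting case never arises. Two offspring and $\mathrm{poly}(\rho,1/\epsilon,\log n)$ generations then suffice. The lower bound that follows is thus due to correlations.

### 3.2 A Matching Lower Bound

Let $\ell=\lceil\ln n\rceil$. Fix an algorithm that runs under exact selection and has $mg^2\le n/\ell^{10}$. Asymptotic notation refers to $n\to\infty$ and is uniform in everything else. Put
$$q=2mg,\quad H=3g\ell,\quad d=H\ell^2,\quad p=20\ell,\quad r=pd,\quad \lambda=1/d,\quad \omega=\sqrt{\ell q/n}.$$
Our assumption gives
$$\omega=O(\ell^{-4}H^{-1/2}),\qquad n^{-1/2}=O(\ell^{-4}/H),\qquad q,\,r=o(n). \tag{3}$$

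**The instance.** Add a coordinate $0$ to $\mathbb R^n$. Let $y_1,\dots,y_r$ be independent standard Gaussian vectors in $\mathbb R^{n+1}$, and let $\beta$ be uniform in $[1/4,1/2]$. For $w\in\mathbb R^n$ and $0\le i\le n$, define
$$W=\frac1r\sum_l y_ly_l^\top,\qquad M=(1-\beta)I+\beta W,\qquad L_i(w)=\tfrac12(w-e^i)^\top M(w-e^i).$$
For $i\ge1$, this is the loss for the target $x_i$ when $\Sigma$ is the block of $M/2$ on coordinates $1,\dots,n$. The case $i=0$ is a fictitious instance, whose target is an attribute that the organism cannot see. Write $\Pr_i$ for probability over $M$ when the algorithm is run with $L_i$.

The plan is to show that a typical run on the fictitious instance is almost as likely on a random real instance. Each run corresponds to a polyhedron of matrices $M$. Changing the target displaces $M$. The polyhedron may be extremely thin, so even a small displacement can leave it. We therefore modify the vectors $y_l$ to undo the displacement exactly in the thin directions and approximately in the others. We absorb the remaining error by contracting towards the center of the polyhedron. The random scale $\beta$ makes this contraction nearly free.

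**Histories.** Fix the mutator's coins. Fix also a random ordering of the offspring in each generation, and let the first eligible offspring survive. A *history* records the index of the survivor, or a halt, in each generation. Under BN-Sel it also records whether the survivor was beneficial. Under Opt-Sel it also records the first offspring of least loss.

There are at most $(m+1)^{2g}\le e^{2g\ell}$ histories. A history determines every function that appears in the run. Given the earlier records, each record is equivalent to a conjunction of at most $2m$ inequalities. Each inequality bounds a difference $L(w)-L(w')$, strictly or weakly.

Fix a history $h$. Let $V\subseteq\mathbb R^n$ be the span of its functions, so $\dim V\le q$, and put $V^+=V\oplus\mathbb Re^0$. From now on, matrices are restricted to $V^+$. Under $\Pr_0$, the history is $h$ exactly when $M$ lies in a polyhedron
$$A=\{M:\ \langle B_j,M\rangle\le t_j\text{ for all }j\}.$$
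There are at most $q$ inequalities, some of them strict. Each $B_j$ has the form $(w-e^0)(w-e^0)^\top-(w'-e^0)(w'-e^0)^\top$, so it is symmetric of rank at most two.

For $i\ge1$, let $\theta_i$ be the projection of $e^i$ onto $V$, and put
$$D_i=\theta_i(e^0)^\top+e^0\theta_i^\top.$$
Let $J:V^+\to\mathbb R^{n+1}$ fix $V$ and send $e^0$ to $e^i$. Then $w-e^i=J(w-e^0)$ for $w\in V$, and $J^\top J=I+D_i$. It follows that
$$\Pr_i[h]=\Pr\big[(1-\beta)(I+D_i)+\beta W'\in A\big], \tag{4}$$
where $W'$ is the average outer product of $r$ independent $N(0,I+D_i)$ vectors in $V^+$. Let $\mu_i$ be the law of these $r$ vectors, and let $\mu_0$ be the law of $r$ standard Gaussian vectors in $V^+$.

Call $h$ *likely* if $\Pr_0[h]\ge e^{-H}$. For a likely history, discard the inequalities with $B_j=0$. Define the center $I+E$ and its slacks $\sigma_j$ by
$$I+E=\mathbb E[M\mid M\in A],\qquad \sigma_j=t_j-\langle B_j,I+E\rangle.$$
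Each $\sigma_j$ is positive, because $\langle B_j,M\rangle$ has a density. The next claim says that $A$ has few thin directions.

**Claim 4.** *For a likely history, $\|E\|_F=O(\ell^{-3/2})$. Moreover, there is a subspace $\mathcal S$, spanned by fewer than $H$ of the $B_j$, such that*
$$\sigma_j\ge\frac{\|B_j^\perp\|_F}{200\sqrt r}\qquad\text{for all }j,$$
*where $B_j^\perp$ is the component of $B_j$ orthogonal to $\mathcal S$.*

Let $I_h$ be the set of targets $i\in\{1,\dots,n\}$ such that
$$|\theta_i|^2\le\omega^2\qquad\text{and}\qquad\sum_{j:\,B_j^\perp\ne0}\frac{|B_j^\perp\theta_i|^2}{\|B_j^\perp\|_F^2}\le\omega^2. \tag{5}$$
We have $\sum_i|\theta_i|^2=\dim V$ and $\sum_i|B\theta_i|^2\le\|B\|_F^2$ for every $B$. So each left side of (5) sums over $i$ to at most $q$, and $|I_h|\ge n-2n/\ell$.

Put $\beta_0=1/(4(1-\lambda))$.

**Claim 5.** *Fix a likely history and $\beta\in[\beta_0,1/2]$, and put $\beta'=(1-\lambda)\beta$. There are a set $\mathcal G$ with $\mu_0(\mathcal G)\ge1-e^{-2H}$ and injective maps $\Phi_i:\mathcal G\to(V^+)^r$, for $i\in I_h$, with these properties.*

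*(a) Let $W$ and $W'$ be the average outer products of $Y\in\mathcal G$ and of $\Phi_i(Y)$. Then*
$$\Xi=\beta'(W'-W)-\lambda E+(1-\beta')D_i$$
*satisfies $|\langle B_j,\Xi\rangle|<\lambda\sigma_j$ for all $j$.*

*(b) For every measurable $\mathcal A\subseteq\mathcal G$,*
$$\frac1{|I_h|}\sum_{i\in I_h}\mu_i(\Phi_i(\mathcal A))\ge(1-o(1))\,\mu_0(\mathcal A).$$

**Theorem 2.** *Let $\Delta\le1/2$. Consider any algorithm with linear representations, at most $m$ offspring per generation, and either selection rule. Suppose that $mg^2\le n/\lceil\ln n\rceil^{10}$. Then there are a $\Delta$-smooth $2\sqrt n$-nice distribution and a target $x_i$ such that, under exact selection, the algorithm reaches loss at most $1/5$ within $g$ generations with probability $o(1)$. No restriction is placed on width, weights, tolerances, memory or running time.*

*Proof.* Fix the coins, a likely history $h$, and $\beta\ge\beta_0$. Suppose that $Y\in\mathcal G$ gives $M\in A$. For $i\in I_h$, the definition of $\Xi$ yields
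$$(1-\beta')(I+D_i)+\beta'W'=(1-\lambda)M+\lambda(I+E)+\Xi.$$
The slack of this matrix in the $j$th inequality is at least $\lambda\sigma_j-|\langle B_j,\Xi\rangle|>0$. Hence it lies in $A$. By (4) and Claim 5(b),
$$\frac1{|I_h|}\sum_{i\in I_h}\Pr_i[h\mid\text{scale }\beta']\ \ge\ (1-o(1))\Pr_0[h\mid\text{scale }\beta]-e^{-2H}.$$
Integrate over $\beta\in[\beta_0,1/2]$. The value $\beta'$ stays in $[1/4,1/2]$, and the change of variables costs a factor $1-\lambda$. Therefore
$$\frac1n\sum_{i\in I_h}\Pr_i[h]\ \ge\ (1-o(1))\Pr_0[h\text{ and }\beta\ge\beta_0]-e^{-2H}.$$

Now sum over the likely histories, of which there are at most $e^H$. The other histories have total $\Pr_0$-probability at most $e^{2g\ell-H}\le1/n$, and $\Pr[\beta<\beta_0]=o(1)$. So for a uniformly random target $i$, the history $h$ is likely and has $i\in I_h$ with probability $1-o(1)$. In that event, every function $w$ in the run lies in $V$ and satisfies
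$$L_i(w)\ge\tfrac14|w-e^i|^2\ge\tfrac14(1-\omega^2)>\tfrac15.$$

This holds for all coins. The success probability, averaged over $i$ and $M$, is therefore $o(1)$. Always $\Sigma\succeq I/4$, and by Lemma 2(a) its diagonal entries are at most $1$ with probability $1-o(1)$. Hence some such $\Sigma$ and some $i$ give success probability $o(1)$. Lemma 1 supplies the distribution. ∎

**Remark 2.** By Lemma 2(a), all pairwise correlations in the hard instance can be taken to be $o(1)$. So Theorem 2 also applies to the incoherent distributions of [1], for any fixed coherence.

**Remark 3.** Suppose instead that $D=N(0,\Sigma)$ and that each organism is scored on its own independent sample. Then $\hat L(w)=\chi L(w)$, where the law of $\chi$ depends only on the sample size. Treating the factors $\chi$ as coins leaves each $B_j$ of rank at most two. The same proof then applies for every sample size.

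### 3.3 Narrow Representations and Small Samples

Two simpler bounds complete the picture. The second is for the sampling rule of [1], with one shared sample per generation, and does not assume robustness.

**Theorem 3.** *Let $\Delta\le1/2$, and consider an algorithm with linear representations, $m$ offspring and $g$ generations. For some $\Delta$-smooth $G$-nice distribution and some target $x_i$, the probability of reaching loss at most $1/5$ is:*

*(a) at most $(mg+1)K/n$, if the width is $K$ and selection is exact (here $G=2\sqrt n$);*

*(b) $O(\sqrt{mgs/n})$, if each generation uses a sample of size at most $s$ (here $G=O(\sqrt n\log n)$).*

*Proof.* (a) Take $\Sigma=I/2$, and run the algorithm with the fictitious loss $(1+|w|^2)/2$. At most $(mg+1)K$ variables appear. For any other target $x_i$, the real run is identical and all its losses are at least $1/2$. Average over $i$.

(b) Assume $mgs\le n$. Let the coordinates be independent, each an $N(0,1/2)$ variable plus the uniform smoothing noise. Clipping the Gaussians at $\pm\ln n$ makes this distribution nice and changes the run with probability $o(1/n)$, so we analyze the unclipped version.

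Compare the target $x_i$ with a fictitious label $y$ that is an independent copy of $x_i$. In a given generation, let $\Pi$ project onto the span of the parent and offspring, and put $\theta=\Pi e^i$. Stop both processes before sampling if $|\theta|^2>1/2$. A run that is never stopped does not succeed.

Selection sees an example only through $(y,\Pi x)$. Let $x_{-i}$ be $x$ with coordinate $i$ set to zero. Then $\Pi x=\Pi x_{-i}+x_i\theta$ in the fictitious process, and $\Pi x=\Pi x_{-i}+y\theta$ in the real one. The Gaussian part of $\Pi x_{-i}$ has covariance $(\Pi-\theta\theta^\top)/2\succeq\Pi/4$. By convexity, the relative entropy of the fictitious example with respect to the real one is at most $2\,\mathbb E(x_i-y)^2|\theta|^2\le3|\theta|^2$.

The fictitious process does not depend on $i$ until it is stopped, and $\sum_i|\Pi e^i|^2\le m+1$. On average over $i$, it is therefore stopped with probability at most $2g(m+1)/n$. By the chain rule, the average total relative entropy is at most $3sg(m+1)/n$. Pinsker's inequality completes the proof. ∎

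**Corollary 1.** *Fix $k\ge1$, $u\ge1$, $\Delta\le1/2$ and $\epsilon\le1/5$, and let $2\sqrt n\le G\le\mathrm{poly}(n)$. There is a constant $C$ such that the following holds for $2\le m\le n$ and $K\ge\log^Cn$. The least number of generations in which $\mathsf{Lin}^k_{0,u}$ is robustly evolvable under $\Delta$-smooth $G$-nice distributions, with $m$ offspring and width $K$, is*
$$\tilde\Theta\Big(\sqrt{\frac nm}+\frac n{mK}\Big)$$
*under either selection rule, where $\tilde\Theta$ hides powers of $\log n$.*

*Proof.* For the upper bound, use Theorem 1 with $b=\lfloor\min\{K/P,\sqrt{n/m}\}\rfloor$. For the lower bound, use Theorems 2 and 3(a). ∎

## 4 Conclusion and Future Work

With offspring fixed at $m$, widening the representation speeds up evolution in proportion until the width reaches $\sqrt{n/m}$. Beyond that point it gives no further benefit. Small populations therefore gain from wide representations, even when the ideal function is a single variable.

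Three questions remain. First, Theorem 2 does not cover non-robust algorithms that exploit the noise in a shared sample, although Theorem 3(b) gives the same conclusion when $s$ is at most about $g$. Second, our mechanism stores a program state, and it would be interesting to match its rate with a memoryless mutator like those of [1]. Third, the lower bound uses linearity of the representations. Can nonlinear representations evolve a linear target faster?

## A Omitted Proofs

### A.1 Proofs from Section 2.2

*Proof of Lemma 1.* Let $\Sigma-\Delta^2I$ have eigenvalues $\nu_j\ge0$, orthonormal eigenvectors $v_j$, and trace $T\le n$. Let $\tilde x=\pm\sqrt T\,v_j$ with probability $\nu_j/T$ and a uniform sign. If $T=0$, let $\tilde x=0$. Adding the uniform noise gives mean zero, covariance $\Sigma$, and $|x|\le\sqrt n+\sqrt{3n}/2\le2\sqrt n$. ∎

*Proof of Lemma 2.* (a) Let $\nu_j$ be the eigenvalues of the symmetric part of $B$. Then $\langle B,W-I\rangle=N^{-1}\sum_{l,j}\nu_j(\xi_{lj}^2-1)$ for independent standard normals $\xi_{lj}$. The first statement follows from $\ln\mathbb Ee^{a(\xi^2-1)}\le2a^2$ for $|a|\le1/4$. For the second, rescale $\pm B$ to have norm $\sqrt{zN}$ and apply Markov's inequality.

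(b) For a symmetric $\Theta$ with eigenvalues $\nu_j$,
$$|\mathbb Ee^{\mathrm i\langle\Theta,W\rangle}|=\prod_j(1+4\nu_j^2/N^2)^{-N/4}\le(1+4\|\Theta\|_F^2/N^2)^{-N/4}.$$
Fourier inversion on the subspace bounds the density by
$$(2\pi)^{-T}(N/2)^T\pi^{T/2}\,\frac{\Gamma(N/4-T/2)}{\Gamma(N/4)}.$$
The last ratio is at most $(N/4-T/2-1)^{-T/2}\le(8/N)^{T/2}$. So the density is at most $(N/2\pi)^{T/2}$. ∎

### A.2 Proofs from Section 3.1

*Proof of Claim 1.* Put $\eta=\zeta/(10n^2)$ and $\tau=\eta\zeta/10$. Since $L(w)-L(w+\eta v)=2\eta\,c\cdot v-\eta^2\|v\|^2$, any $\tau$-accurate estimates satisfy
$$\Big|\frac{\hat L(w)-\hat L(w+\eta v)}{2\eta}-c\cdot v\Big|<\frac\zeta4. \tag{6}$$

A *trial* with threshold $\alpha\ge\zeta/4$ takes two generations. In the first, the tolerance is $2\eta\alpha$, and the offspring are some probes $w+\eta v$ and one copy of $w$. Each offspring records its own identity. The copy is neutral, so evolution does not halt. In the second generation, the only offspring is $w$, and the tolerance is $3\eta n\rho$. It survives because $|c\cdot v|\le n\rho$. A move likewise uses a single offspring and this tolerance.

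A contest is a trial with threshold $\gamma/4$. Suppose that some $c\cdot v_j\ge\gamma$. By (6), under either rule the survivor is a probe with $c\cdot v\ge\gamma/4-\zeta/4>\gamma/5$.

Now consider a trial with one probe. Under either rule, the probe always survives if $c\cdot v\ge\alpha+\zeta/4$. It survives with probability at most $1/2$ if $c\cdot v\le\alpha-\zeta/4$. Repeating the trial $N$ times therefore compares $c\cdot v$ with $\alpha$, up to $\zeta/4$, with error probability $2^{-N}$. For negative thresholds, use $-v$. Binary search over the odd multiples of $\zeta/4$ in $[-n\rho-\zeta,n\rho+\zeta]$, with $N=O(\log(n\rho/\epsilon))$, gives the estimate. All tolerances used lie between inverse polynomials. ∎

*Proof of Claim 2.* For scaling, $c\cdot v\ge\epsilon/(4\rho)\ge\delta$. For adjusting, $\mathbb E\max\{c\cdot v,0\}^2=|c|^2/(2n)\ge\delta^2/(2b)$. Apply (2). ∎

*Proof of Claim 3.* A pool contains $\pm e^i$ with probability at least $b/(2n)$. Condition on the coordinates in such a pool, leaving the signs random. With probability at least $1/4$, the first occurrence of $i$ contributes $|c_i|$ and the other terms have a nonnegative sum. Hence some pool has $S_b\ge\gamma$ with probability at least
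$$1-\Big(1-\frac b{8n}\Big)^{m-1}\ \ge\ \pi_0:=\frac1{32}\min\Big\{1,\frac{mb}n\Big\}.$$

Call a term $z$ *large* if $|c\cdot z|>\delta$, and *small* otherwise. A term is large with probability less than $1/b$. So a pool has $\Lambda$ or more large terms with probability at most $1/\Lambda!\le e^{-\Lambda}$.

The contributions of small terms are independent, centered and bounded by $\delta$, with total variance at most $\delta^2$. By Bernstein's inequality, their sum over a given prefix exceeds $\Lambda\delta$ in magnitude with probability at most
$$2\exp\Big(-\frac{\Lambda^2/2}{1+\Lambda/3}\Big)\le2e^{-\Lambda}.$$
Over all pools and prefixes, these bad events have probability at most $3mb\,e^{-\Lambda}\le\pi_0/2$.

So with probability at least $\pi_0/2$, the winning pool has $S_b>\gamma/5$ and no bad event occurs. Bisection then ends at an index $j$ with $S_{j-1}\le h+\zeta$ and $S_j\ge h-\zeta$.

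The prefix sums of the large terms take at most $\Lambda$ values. If $z_j$ is small, then $S_{j-1}$ and $S_j$ are within $\Lambda\delta$ of the same such value, and so $h$ is within $2\Lambda\delta$ of it. These levels have total length at most $4\Lambda^2\delta=\gamma/10$. Hence $z_j$ is large with probability at least $1/2$ over $h$. Since $c\cdot z_j\ge-2\zeta>-\delta$, a large $z_j$ has $c\cdot z_j>\delta$. ∎

### A.3 Proofs from Section 3.2

*Proof of Claim 4.* Assume $E\ne0$, and let $Z=\langle E/\|E\|_F,W-I\rangle$. Then $\|E\|_F=\mathbb E[\beta Z\mid M\in A]$. By Jensen's inequality and Lemma 2(a),
$$\sqrt{Hr}\;\mathbb E\big[|Z|\bigm|M\in A\big]\le\ln\big(e^H\,\mathbb Ee^{\sqrt{Hr}|Z|}\big)\le3H+\ln2.$$
Thus $\|E\|_F\le2\sqrt{H/r}=O(\ell^{-3/2})$.

Start with $\mathcal S=0$. While some $B_j$ violates the claimed inequality, add it to $\mathcal S$. Suppose that $H$ matrices are added, and renumber them $B_1,\dots,B_H$. Let $\kappa_j>0$ be the distance of $B_j$ from the span of its predecessors, and put
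$$z_j=(t_j-\langle B_j,M\rangle)/\kappa_j.$$
Given $M\in A$, each $z_j$ is nonnegative and has mean less than $1/(200\sqrt r)$. By Markov's inequality, $z$ lies in the simplex
$$\Big\{z\ge0:\ \sum_jz_j\le\frac H{100\sqrt r}\Big\}$$
with unconditional probability at least $e^{-H}/2$. This simplex has volume at most $(e/(100\sqrt r))^H$.

Given $\beta$, the vector $z$ is an affine image of the projection of $W$ onto the span of $B_1,\dots,B_H$. In the Gram–Schmidt basis, this map is triangular with diagonal entries $-\beta$. By Lemma 2(b), the density of $z$ is at most $4^Hr^{H/2}$. So the simplex has probability at most $(e/25)^H<e^{-2H}$, a contradiction. ∎

*Proof of Claim 5.* Split the $r$ vectors into $p$ groups of size $d$. Let $W_a$ be the average outer product in group $a$, so that $W=\frac1p\sum_aW_a$. Each group will correct the error left by the previous one.

Fix $i\in I_h$, and put
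$$F=\lambda E-2(1-\beta')\,\theta_i(e^0)^\top.$$
For symmetric $B$ we have $\langle B,\Xi\rangle=\beta'\langle B,W'-W\rangle-\langle B,F\rangle$. By (3), (5), Claim 4 and $H\ge\ell$,
$$\|F\|_F,\ \|D_i\|_F=O(\ell^{-4}H^{-1/2}). \tag{7}$$

Call $j$ *exceptional* if $|B_j^\perp\theta_i|>\omega H^{-1/2}\|B_j^\perp\|_F$. By (5), at most $H$ indices are exceptional. For all other $j$,
$$\|F^\top B_j^\perp\|_F\le\big(\lambda\|E\|_F+2\omega H^{-1/2}\big)\|B_j^\perp\|_F=O(\lambda\ell^{-3/2})\,\|B_j^\perp\|_F. \tag{8}$$
Let $\mathcal Z_0$ be the span of $F^\top\mathcal S$ and of the matrices $F^\top B_j^\perp$ with $j$ exceptional. Its dimension is at most $2H$.

**Step 1: the first $p-1$ groups.** We define matrices $C_a$, starting with $C_1=I$. Each depends only on the groups before $a$ and satisfies $\|C_a\|_{op}\le2^{1-a}$. For $a<p$, put
$$T_a=\frac p{2\beta'}FC_a,$$
and let $\Phi_i$ multiply each vector of group $a$ by $I+T_a$. By (7), $\|T_a\|_F=O(\ell^{-3}H^{-1/2})$. The new average outer product is $W_a'=(I+T_a)W_a(I+T_a)^\top$. For symmetric $B$,
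$$\frac{\beta'}p\langle B,W_a'-W_a\rangle=\big\langle F^\top B,\ C_a+\tfrac12C_aT_a^\top+Z_a\big\rangle,\qquad Z_a=C_a(W_a-I)(I+\tfrac12T_a^\top). \tag{9}$$

Condition on the earlier groups. Consider all subspaces spanned by $\mathcal Z_0$ and at most $H$ of the matrices $F^\top B_j^\perp$. There are at most $(q+1)^H\le e^{H\ell}$ of them. The unit sphere of each has a $1/2$-net of size at most $5^{3H}$ (see [20] for net arguments).

For a unit matrix $\Theta$, we have $\langle\Theta,Z_a\rangle=\langle C_a^\top\Theta(I+\frac12T_a),W_a-I\rangle$, and the first argument has Frobenius norm at most $2\cdot2^{1-a}$. Apply Lemma 2(a) with $N=d$ and $z=2H\ell$ to every net point. Except with probability $e^{-3H}$, the projection of $Z_a$ onto every one of these subspaces has norm at most
$$\varepsilon_a=17\,\ell^{-1/2}\,2^{1-a}.$$

On this event, start from $\mathcal Z_0$ and enlarge the subspace as follows. Write $Z_a=R_a+N_a$, where $R_a$ is the projection onto the current subspace. If some $j$ violates
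$$|\langle F^\top B_j^\perp,N_a\rangle|\le\varepsilon_aH^{-1/2}\,\|F^\top B_j^\perp\|_F, \tag{10}$$
add $F^\top B_j^\perp$ for the least such $j$. Each addition increases $\|R_a\|_F^2$ by more than $\varepsilon_a^2/H$, so there are fewer than $H$ additions. At the end, $\|R_a\|_F\le\varepsilon_a$, the matrix $N_a$ is orthogonal to $\mathcal Z_0$, and (10) holds for all $j$.

If the event fails, set $R_a=0$. In either case, put
$$C_{a+1}=-R_a-\tfrac12C_aT_a^\top.$$
For large $n$, this has $\|C_{a+1}\|_{op}\le2^{-a}$. When the events hold for all $a<p$, the sum of (9) telescopes:
$$\frac{\beta'}p\sum_{a<p}\langle B,W_a'-W_a\rangle-\langle B,F\rangle=\sum_{a<p}\langle F^\top B,N_a\rangle-\langle B,FC_p\rangle. \tag{11}$$

**Step 2: the last group.** We cancel the last term of (11) exactly on $\mathcal S$. Let $U$ be the span of the ranges of the matrices in $\mathcal S$. Since each $B_j$ has rank at most two, $\dim U\le2H$. Let $Q$ be the $U\times U$ block of the symmetric part of $(p/\beta')FC_p$. Since $p=20\ell$, we have $\|Q\|_F\le n^{-12}$.

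Let $Y_U$ be the matrix whose columns are the $U$-components of the vectors in group $p$, and let $X=Y_UY_U^\top/d$. By Lemma 2(a) and a net, $X\succeq I/2$ and $\operatorname{tr}W_p\le n$, except with probability $2e^{-3H}$. On this event, let $\Phi_i$ replace $Y_U$ by $(X+Q)^{1/2}X^{-1/2}Y_U$, leaving the other components unchanged.

The $U\times U$ block of $W_p$ increases by exactly $Q$. The matrix square root is $1$-Lipschitz in Frobenius norm on matrices $\succeq I/4$ [7]. Hence $\|W_p'-W_p\|_F\le n^{-11}$.

**Step 3: proof of (a).** Suppose that all events above hold. For $B\in\mathcal S$, the terms $\langle F^\top B,N_a\rangle$ in (11) vanish, and the last group cancels $\langle B,FC_p\rangle$. So $\Xi$ is orthogonal to $\mathcal S$, and $\langle B_j,\Xi\rangle=\langle B_j^\perp,\Xi\rangle$.

Now take $B=B_j^\perp$. The terms $\langle F^\top B,N_a\rangle$ vanish if $j$ is exceptional. Otherwise, (8) and (10) bound them, and $\sum_a\varepsilon_aH^{-1/2}=O(\ell/\sqrt r)$. The term with $C_p$ and the last group contribute at most $n^{-10}\|B_j^\perp\|_F$. In all cases,
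$$|\langle B_j,\Xi\rangle|\le O(\ell^{-1/2})\,\frac{\lambda\|B_j^\perp\|_F}{\sqrt r}<\lambda\sigma_j,$$
by Claim 4 and the positivity of $\sigma_j$.

**Step 4: the change of measure.** The transformation of each group is injective and is determined by the earlier groups. So $\Phi_i$ is injective, and we can change variables one group at a time.

For the last group, we use the standard decomposition of a Gaussian matrix [19]. Under $\mu_0$, the matrix $X$ is independent of $X^{-1/2}Y_U$ and of the other components. Its density is proportional to
$$(\det X)^{(d-\dim U-1)/2}\,e^{-d\operatorname{tr}X/2}.$$
Step 2 only translates $X$ by $Q$, which changes this density by a factor $1\pm o(1)$.

Put $T_p=0$, and define symmetric matrices $S_a$ by
$$I+S_a=(I+T_a)^\top(I+D_i)^{-1}(I+T_a).$$
Comparing Gaussian densities gives $\mu_i(\Phi_i(\mathcal A))=\int_{\mathcal A}\Psi_i\,d\mu_0$ for any measurable $\mathcal A$ on which the events above hold, where
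$$\ln\Psi_i=\frac d2\sum_{a=1}^p\big(\ln\det(I+S_a)-\langle S_a,W_a\rangle\big)\pm o(1).$$
Here $\|S_a\|_F=O(\ell^{-3}H^{-1/2})$. Also $\ln\det(I+S_a)-\operatorname{tr}S_a\ge-\|S_a\|_F^2$, and $d\sum_a\|S_a\|_F^2=O(\ell^{-3})$. Therefore
$$\ln\Psi_i\ge-\frac d2\sum_a\langle S_a,W_a-I\rangle-o(1). \tag{12}$$

**Step 5: averaging over targets.** The linear term in (12) need not be small for every $i$, but its average is. Let a bar denote the average over $i\in I_h$. For any vectors $v_i$ of length at most one,
$$\Big\|\sum_{i\in I_h}\theta_iv_i^\top\Big\|_F\le\Big\|\sum_{i\in I_h}e^iv_i^\top\Big\|_F\le\sqrt{|I_h|}.$$
Apply this with $v_i=e^0$, and with $v_i=C_a^\top e^0$, where $C_a$ is the matrix constructed for target $i$. This gives
$$\|\bar D\|_F=O(n^{-1/2}),\qquad\|\bar T_a\|_F=O(\ell)\big(\lambda\|E\|_F+n^{-1/2}\big)=O(\ell^{-5/2}/H).$$
The matrix $S_a$ differs from $T_a+T_a^\top-D_i$ by $O(\ell^{-6}/H)$ in Frobenius norm. Hence $\|\bar S_a\|_F=O(\ell^{-5/2}/H)$.

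The matrix $\bar S_a$ depends only on the groups before $a$. By Lemma 2(a) with $z=4H$, except with probability $2e^{-4H}$,
$$d\,|\langle\bar S_a,W_a-I\rangle|\le6\sqrt{dH}\,\|\bar S_a\|_F=O(\ell^{-3/2}). \tag{13}$$

Let $\mathcal G$ be the event that (13) holds for all $a$ and that the events of Steps 1 and 2 hold for all $i\in I_h$. Its complement has probability $O(np)\,e^{-3H}\le e^{-2H}$, because $e^H\ge n^3$.

On $\mathcal G$, (12) and (13) show that the average of $\ln\Psi_i$ is at least $-o(1)$, since $p=O(\ell)$. By Jensen's inequality, the average of $\Psi_i$ is at least $1-o(1)$. Integrating over $\mathcal A$ proves (b). ∎
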